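\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Density Estimation under a Contamination Profile:\\ Minimax Rates and Adaptation to the Clean Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of $f(0)$ from $n$ independent draws of $(1-\eps)f+\eps g$ on $\mathbb R^d$, where the target $f$ and the contamination $g$ have H\"older smoothness $\beta_0$ and $\beta_1$. Liu and Gao found the minimax rate when $g$ has a fixed H\"older radius and obeys a bound $g(0)\le\mu$ at one point. We replace this bound by a profile, $g(x)\le m(x)$, and allow the radius to grow. The rate is given by an explicit volume equation. The lower bound holds for every profile. It is attained for every profile when $\beta_0\le1$ and $\beta_1\le2$, and for all $\beta_0,\beta_1$ under a contraction condition. Both minimax rates of Liu and Gao, for structured and for arbitrary contamination, are special cases. If $g\le\mu$ on a regular set of dimension $k$ through the origin, the squared error rate is
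$$
n^{-\frac{2\beta_0}{2\beta_0+d}}\ \vee\ \eps^2(1\wedge\mu)^2\ \vee\ \big(\eps^{(d-k)/\beta_1}/n\big)^{\frac{2}{2+k/\beta_0+(d-k)/\beta_1}},
$$
and their main theorem is the case $k=0$.

We also find the exact rate, including the logarithmic factor, when the set is an unknown linear subspace. Not knowing the subspace costs only a logarithm if $\beta_0\le2$, but can cost a power of $n$ if $\beta_0>2$. When $\beta_1\ge2$, an unknown subspace of dimension $k$ gives the same exponent as a known one of dimension $(2k-d)_+$.
\end{abstract}

\section{Introduction}

Suppose that a density $f$ on $\mathbb R^d$ is to be estimated at the origin from independent observations
\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim p=(1-\eps)f+\eps g,
\end{equation}
where $g$ is an unknown contamination density. With $g$ unrestricted, this is Huber's model \cite{huber}. In multiple testing, $f$ is the null density and $g$ is the alternative \cite{efron}.

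The pointwise theory of (\ref{eq:model}) is due to Liu and Gao \cite{lg}. Let $f$ and $g$ lie in H\"older balls with exponents $\beta_0,\beta_1$ and fixed radii $L_0,L_1$, and let $g(0)\le\mu$. Their main result (Theorem 2.1 for $d=1$, Theorem 5.1 in general) is that the minimax squared error has order
\begin{equation}\label{eq:lg}
n^{-\frac{2\beta_0}{2\beta_0+d}}\ \vee\ \eps^2(1\wedge\mu)^2\ \vee\ n^{-\frac{2\beta_1}{2\beta_1+d}}\eps^{\frac{2d}{2\beta_1+d}}.
\end{equation}
For arbitrary contamination, a separate argument gives them the rate
\begin{equation}\label{eq:huber}
n^{-\frac{2\beta_0}{2\beta_0+d}}\ \vee\ \eps^{\frac{2\beta_0}{\beta_0+d}}.
\end{equation}
Other minimax results for contaminated densities concern global losses \cite{cgr,usp,zr,ln}. Under the losses of \cite{usp}, for instance, bounded contamination costs $\eps$ however smooth it is. To our knowledge, (\ref{eq:lg}) is still the most precise pointwise result for structured contamination.

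The model behind (\ref{eq:lg}) bounds the contamination at exactly one point. Prior information is often available on a larger set. Efron's zero assumption \cite{efron}, for example, says that the alternative vanishes on an interval. We therefore assume that $g(x)\le m(x)$ for a function $m$, which we call the \emph{contamination profile}. We also track the radius $L_1$, which measures how concentrated the contamination can be.

Theorem \ref{thm:main} gives the minimax rate in this model. To reach accuracy $t$, one can use the points $x$ that meet two requirements. They lie within $t^{1/\beta_0}$ of the origin, and they lie within $(t/\eps L_1)^{1/\beta_1}$ of the set $\{\eps m\le t\}$. If $V(t)$ is the volume of these points, the rate is governed by the equation $nt^2V(t)=1$. The theorem contains (\ref{eq:lg}) and (\ref{eq:huber}) and gives the transition between them. It also shows that the last term of (\ref{eq:lg}), when it dominates, is reduced by a polynomial factor once $g$ is small on a curve or a Cantor set, although no observation ever falls there.

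We then ask whether this gain requires knowing where $g$ is small. For an unknown linear subspace of dimension $k$, Theorem \ref{thm:unknown} shows that the rate is, apart from an explicit logarithm, that of a known set of some dimension $k_*\le k$. The value of $k_*$ changes form at $\beta_0=2$, at $\beta_1=2$ and at $k=d/2$. Theorem \ref{thm:adapt} gives one estimator for all $k$. It uses no information beyond the model of \cite{lg}. It attains (\ref{eq:lg}) up to a logarithm over that whole model, and it attains the faster rates whenever $g$ happens to be small on a subspace.

Several of our tools come from earlier work. The lower bound for a known profile develops the two-scale perturbation of \cite{lg}. For convex models, Donoho and Liu \cite{dl} express minimax rates through a modulus of continuity, and Theorem \ref{thm:main} can be read as an evaluation of that modulus. Our bias correction is Richardson extrapolation, used for kernel estimators in \cite{ss}, which we apply along the orbits of a map. Bertin and Klutchnikoff \cite{bk} relate local volume and polynomial stability to pointwise rates for uncontaminated data on a fixed domain. Here the usable region depends on $t$, $\eps$ and $\beta_1$. For an unknown subspace we use minimum distance estimation in the spirit of \cite{yatracos}, and Lepski's rule \cite{lepski}. Averaging over orientations to get a logarithm in a lower bound is familiar from index models \cite{ls,serdyukova}. The polynomial cost found here has another origin, the constraint $g\ge0$. One-sidedness is also exploited in \cite{cdrv}, in a Gaussian location model.

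Section \ref{sec:minimax} treats known profiles and Section \ref{sec:adapt} treats unknown subspaces. Section \ref{sec:disc} discusses profiles without any regularity. The proofs are in Section \ref{sec:proofs}.

We use the following notation. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $a_+=a\vee0$, and $\log_+a=(\log a)_+$. The closed Euclidean ball is $B(x,h)$, and $B_h=B(0,h)$. Lebesgue measure is $|\cdot|$ and cardinality is $\#$. We set $\dist(x,\emptyset)=\inf\emptyset=\infty$, $\ip Wp=\int Wp$ and $\mathbb P_nW=n^{-1}\sum_iW(X_i)$. The letters $c,C$ denote positive constants that may change between lines. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Finally, $\floor\beta$ is the largest integer strictly below $\beta$.

\section{Minimax Rates with a Contamination Profile}\label{sec:minimax}

\subsection{Results and Implications}

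For $\beta>0$, let
$$[u]_\beta=\max_{|\alpha|=\floor\beta}\ \sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{\|x-y\|^{\beta-\floor\beta}},$$
and let $\mathcal P(\beta,L)$ be the set of densities on $\mathbb R^d$ with $[u]_\beta\le L$. For integer $\beta$, the convention of \cite{lg} is slightly different. Our results hold under both conventions; see Section \ref{sec:prelim}.

A profile is any function $m:B_1\to[0,\infty]$. Its model and minimax risk are
\begin{align*}
\cM(m)&=\{(f,g):f\in\mathcal P(\beta_0,L_0),\ g\in\mathcal P(\beta_1,L_1),\ g\le m\text{ on }B_1\},\\
\cR(m)&=\inf_{\wh f(0)}\ \sup_{(f,g)\in\cM(m)}\mathbb E_{p^n}\big(\wh f(0)-f(0)\big)^2 .
\end{align*}
We fix a constant $A\ge1$ and assume throughout that
\begin{equation}\label{eq:standing}
0<\eps\le\tfrac12,\qquad L_1\ge A^{-1},\qquad \eps L_1^{\frac d{\beta_1+d}}\le A.
\end{equation}
The last condition keeps the mixture density bounded. It allows any fixed $L_1$, and it allows $L_1$ to grow polynomially in $1/\eps$. Constants may depend on $d,\beta_0,\beta_1,L_0,A$, but not on $n,\eps,L_1$ or $m$.

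For an accuracy $t>0$, define two bandwidths and a clean set by
\begin{equation}\label{eq:h}
h_0=t^{1/\beta_0},\qquad h_1=\Big(\frac t{\eps L_1}\Big)^{1/\beta_1},\qquad Z_t=\{z\in B_1:\eps m(z)\le t\}.
\end{equation}
Then put
\begin{equation}\label{eq:V}
V(t)=\big|\{x\in B_{h_0}:\dist(x,Z_t)\le h_1\}\big|,\qquad \rho=\inf\{t>0:nt^2V(t)\ge1\}.
\end{equation}
The function $V$ is nondecreasing and $\rho>0$. Our rate is
\begin{equation}\label{eq:psi}
\psi=n^{-\frac{\beta_0}{2\beta_0+d}}\vee(\rho\wedge\kappa),\qquad\text{where}\quad \kappa=\eps L_1^{\frac d{\beta_1+d}}\wedge\eps^{\frac{\beta_0}{\beta_0+d}}.
\end{equation}

\begin{definition}
Let $0<R_0\le1$, and let $\Phi:B_{R_0}\to B_{R_0}$ be a bi-Lipschitz $C^\infty$ map with $\|\Phi(x)\|\le\lambda\|x\|$ for some $\lambda<1$. A profile $m$ is \emph{$\Phi$-contractive} if $m(\Phi(x))\le m(x)$ on $B_{R_0}$.
\end{definition}

Every profile that is nondecreasing along rays from the origin is contractive, with $\Phi(x)=x/2$. For a set $S\ni0$ and a level $\mu\in[0,\infty]$, write $m_S$ for the profile equal to $\mu$ on $S\cap B_1$ and to $\infty$ elsewhere. It is contractive whenever $\Phi(S\cap B_{R_0})\subset S$. This covers $S=\{0\}$ and all star-shaped sets. It covers smooth submanifolds, by conjugating $x/2$ with a chart, and the middle-thirds Cantor set, with $\Phi(x)=x/3$.

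\begin{thm}\label{thm:main}
We have
$$\cR(m)\asymp\psi^2$$
in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta_0,\beta_1>0$ are arbitrary and $m$ is $\Phi$-contractive, in which case the constants may also depend on $\Phi$;
\item[(b)] $\beta_0\le1$, $\beta_1\le2$ and $m$ is arbitrary.
\end{enumerate}
\end{thm}

The first term of $\psi$ is the error without contamination. The quantity $\rho$ is the accuracy that can be reached by using the profile. The two terms of $\kappa$ are available without the profile. The first uses the largest possible height of $g$, and the second uses only its total mass.

We first apply the theorem to the one-point constraint of \cite{lg}.

\begin{cor}\label{cor:point}
Uniformly over $\mu\in[0,\infty]$ and over $\eps,L_1$ satisfying (\ref{eq:standing}),
$$\cR(m_{\{0\}})\asymp n^{-\frac{2\beta_0}{2\beta_0+d}}\vee\Big\{\Big[\eps^2\mu^2\vee n^{-\frac{2\beta_1}{2\beta_1+d}}(\eps L_1)^{\frac{2d}{2\beta_1+d}}\Big]\wedge\eps^2L_1^{\frac{2d}{\beta_1+d}}\wedge\eps^{\frac{2\beta_0}{\beta_0+d}}\Big\}.$$
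\end{cor}

For fixed $L_1$, this is (\ref{eq:lg}). For $\mu=\infty$, the cost of contamination grows with $L_1$ until $L_1=\eps^{-(\beta_1+d)/(\beta_0+d)}$, where the rate becomes (\ref{eq:huber}). At that radius, smooth contamination is already as harmful as arbitrary contamination.

Next we enlarge the set on which $g$ is bounded. For real $k\in[0,d]$, define
\begin{equation}\label{eq:rk}
\gamma_k=\frac k{\beta_0}+\frac{d-k}{\beta_1},\qquad r_k(n)=\Big(\frac{\eps^{(d-k)/\beta_1}}n\Big)^{\frac1{2+\gamma_k}}.
\end{equation}
Then $r_d(n)^2$ and $r_0(n)^2$ are the first and last terms of (\ref{eq:lg}).

\begin{cor}\label{cor:dim}
Let $L_1$ be fixed. Let $0\in S\subset B_1$, and suppose that $m_S$ is contractive and that
$$|\{x\in B_h:\dist(x,S)\le h'\}|\asymp h^k(h')^{d-k}\qquad\text{for }0<h'\le h\le1.$$
Then
$$\cR(m_S)\asymp r_d(n)^2\vee\eps^2(1\wedge\mu)^2\vee r_k(n)^2 .$$
\end{cor}

When $\beta_1<\beta_0$, each dimension of $S$ thus replaces the smoothness $\beta_1$ by $\beta_0$ in one direction. On the line, a one-sided interval $S=[0,1]$ removes the last term of (\ref{eq:lg}) altogether. The Cantor set gives an intermediate exponent, with $k=\log2/\log3$.

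\subsection{Upper Bounds}

Fix a $C^\infty$ kernel $K$ supported in $B_1$ that is a product of univariate kernels of order $\floor{\beta_0\vee\beta_1}$, and let $K_h=h^{-d}K(\cdot/h)$. We use linear estimators
\begin{equation}\label{eq:linear}
\wh f_W(0)=\frac{\mathbb P_nW}{1-\eps}.
\end{equation}
The interesting case is $h_1\le h_0$. A kernel of width $h_0$ then collects too much contamination, while a single kernel of width $h_1$ ignores most of the clean set. We therefore place a narrow kernel at each point of a maximal $h_1$-separated subset $\{z_1,\dots,z_M\}$ of $Z_t\cap B_{3h_0}$.

These kernels estimate $f(z_i)$ rather than $f(0)$. Because the $z_i$ may lie close to an algebraic variety, a polynomial fit through them can be unstable. We instead extrapolate along the orbit of each $z_i$, which stays in the clean set.

\begin{lemma}\label{lem:orbit}
There are numbers $a_0,\dots,a_\nu$, depending only on $\Phi$ and $\beta_0$, such that for all $f\in\mathcal P(\beta_0,L_0)$ and $z\in B_{R_0}$,
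$$\Big|\sum_{l=0}^\nu a_lf(\Phi^l(z))-f(0)\Big|\lesssim\|z\|^{\beta_0}.$$
If $\beta_0\le1$, one can take $\nu=0$ and $a_0=1$, and no map $\Phi$ is needed.
\end{lemma}

The resulting weight is
\begin{equation}\label{eq:W}
W(x)=\frac1M\sum_{i=1}^M\sum_{l=0}^\nu a_lK_{h_1}\big(x-\Phi^l(z_i)\big).
\end{equation}

\begin{thm}\label{thm:upper}
In both cases of Theorem \ref{thm:main}, there is a weight $W$, either of the form $K_h$ or of the form (\ref{eq:W}) with $t=2\rho$, such that
$$\sup_{(f,g)\in\cM(m)}\mathbb E_{p^n}\big(\wh f_W(0)-f(0)\big)^2\lesssim\psi^2 .$$
\end{thm}

\subsection{Lower Bounds}

The lower bound needs no regularity.

\begin{thm}\label{thm:lower}
For all $\beta_0,\beta_1>0$ and every profile $m$, we have $\cR(m)\gtrsim\psi^2$.
\end{thm}

The proof takes a bump of height $t$ and width $h_0$ and attributes it either to $f$ or to $g$. Before the bump can be attributed to $g$, it must be cut away from $Z_t$. The smoothness of $g$ permits a cutoff of width $h_1$, whatever the shape of $Z_t$. Apart from a correction of total mass, the two mixtures then differ only on a set of volume $V(t)$. They cannot be told apart when $nt^2V(t)\le1$. For $Z_t=\{0\}$, this is in essence the construction of \cite{lg}.

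\section{Adaptation Theory for the Clean Set}\label{sec:adapt}

In this section $L_1$ is fixed and $\beta_1<\beta_0$. If $\beta_1\ge\beta_0$, then $r_k(n)\le r_d(n)$ for every $k$, and the clean set does not affect the rate in Corollary \ref{cor:dim}. For an integer $0\le k\le d$, let
$$\cM_k=\bigcup\big\{\cM(m_S):S\text{ is a linear subspace of dimension }k\big\},$$
and let $\cR_k$ be the minimax risk over $\cM_k$. The classes decrease in $k$, and $\cM_0$ is the model of \cite{lg}.

\subsection{Unknown Subspace}

Define
$$s=(\beta_0\wedge2)\vee\beta_1,\qquad \theta=\frac{1/\beta_1-1/s}{1/\beta_1-1/\beta_0}\in[0,1],\qquad j=(2k-d)_+,\qquad k_*=j+\theta(k-j),$$
and
$$N=n\eps^{\frac{2\beta_0+d}{\beta_0-\beta_1}},\qquad\Lambda=1+\log_+N .$$

\begin{thm}\label{thm:unknown}
Let $1\le k\le d-1$. If $k_*>0$, then
\begin{equation}\label{eq:unknown}
\cR_k\asymp r_d(n)^2\vee\eps^2(1\wedge\mu)^2\vee r_{k_*}(n/\Lambda)^2 .
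\end{equation}
If $k_*=0$, the same holds with $\Lambda$ replaced by $1$, so that $\cR_k$ has the order (\ref{eq:lg}).
\end{thm}

There are three regimes.
\begin{itemize}
\item If $\beta_0\le2$, then $k_*=k$. Not knowing the subspace costs only a logarithm.
\item If $\beta_1<2<\beta_0$, then $j<k_*<k$. Part of the polynomial gain is lost.
\item If $\beta_1\ge2$, then $k_*=(2k-d)_+$. An unknown subspace is of no use unless $k>d/2$.
\end{itemize}
As an example, take $d=2$, $\beta_0=4$, $\beta_1=1$, $\mu=0$ and a fixed $\eps$.
\begin{center}
\begin{tabular}{l|ccc}
$g$ vanishes on & the origin & an unknown line & a known line\\ \hline
minimax risk & $n^{-1/2}$ & $(n/\log n)^{-4/7}$ & $n^{-8/13}$
\end{tabular}
\end{center}

To see where $k_*$ comes from, compare two explanations of the data, with subspaces $S$ and $\wt S$. Both contaminations are small on $S\cap\wt S$, which has dimension at least $j$. On the rest of $\wt S$, only one of them is small, and the other is just known to be nonnegative. This inequality survives averaging with nonnegative weights. Such weights can cancel linear terms, but not quadratic ones. The $j$ common directions can therefore use the smoothness $\beta_0$, whereas the other $k-j$ directions can use only $s$.

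\subsection{Unknown Subspace and Unknown Dimension}

Let $t_k^2$ denote the right side of (\ref{eq:unknown}), now for all $0\le k\le d$. Lemma \ref{lem:sep} below, applied with $t=t_k$, supplies a finite family $\cW_k$ of rotated anisotropic kernels. Choose $(\wh f_k,\wh g_k)\in\cM_k$ to minimize
\begin{equation}\label{eq:md}
\max_{W\in\cW_k}\big|\mathbb P_nW-\ip W{(1-\eps)f+\eps g}\big|
\end{equation}
up to an additive error $t_k$. For a sufficiently large constant $C_1$, put
\begin{equation}\label{eq:khat}
\wh k=\max\big\{k:|\wh f_k(0)-\wh f_{k'}(0)|\le2C_1t_{k'}\text{ for all }k'\le k\big\}.
\end{equation}

\begin{thm}\label{thm:adapt}
Simultaneously for $k=0,\dots,d$,
$$\sup_{(f,g)\in\cM_k}\mathbb E_{p^n}\big(\wh f_{\wh k}(0)-f(0)\big)^2\lesssim r_d(n)^2\vee\eps^2(1\wedge\mu)^2\vee r_{k_*}(n/\Lambda)^2 .$$
\end{thm}

This estimator is rate optimal on every $\cM_k$ with $0<k_*<d$. On the remaining classes it is optimal up to a logarithmic factor.

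\section{Discussion}\label{sec:disc}

\subsection{Profiles without Regularity}

For general smoothness, the bound $\cR(m)\lesssim\psi^2$ cannot hold with one constant for all profiles. Take $d=1$, $\eps=1/2$ and $L_1$ fixed. Let $m(a)=0$ at a small $a>0$, and let $m=\infty$ elsewhere. For large $n$, we have $\psi\asymp a^{\beta_0\vee\beta_1}$. On the other hand, a smoothly truncated multiple of $(x-a)^2$ can be moved between $f$ and $g$ without changing the mixture. Lemma \ref{lem:test} then gives $\cR(m)\gtrsim a^4$, which is of larger order than $\psi^2$ if $\beta_0\vee\beta_1>2$.

The volume formula does give the risk at the hardest target point, with no condition on the profile. For $x\in B_1$, let $\cR_x(m)$ be the minimax risk for $f(x)$. Define $V_x,\rho_x,\psi_x$ by (\ref{eq:V}) and (\ref{eq:psi}), with $B(x,h_0)$ in place of $B_{h_0}$.

\begin{thm}\label{thm:sup}
For all $\beta_0,\beta_1>0$ and every profile $m$,
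$$\sup_{x\in B_1}\cR_x(m)\asymp\sup_{x\in B_1}\psi_x^2 .$$
\end{thm}

\subsection{Remaining Questions}

We have taken $\eps$, $\mu$ and the H\"older parameters as known. For the one-point constraint, adaptation to $\eps$ and to smoothness is studied in \cite{lg}, and we have not extended those results to profiles. We have also not treated radii beyond (\ref{eq:standing}), where the mixture density is no longer uniformly bounded. Finally, we make no claim that (\ref{eq:md}) can be minimized efficiently.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

The Taylor polynomial of degree $\floor\beta$ of a function $u$ at $x$ approximates $u(y)$ to within $C[u]_\beta\|y-x\|^\beta$. Hence, for $\beta\in\{\beta_0,\beta_1\}$,
\begin{equation}\label{eq:bias}
|\ip{K_h(\cdot-x)}u-u(x)|\lesssim[u]_\beta h^\beta .
\end{equation}
For $u\in\mathcal P(\beta,L)$, this gives $u(x)\lesssim h^{-d}+Lh^\beta$ for every $h$, so $\|u\|_\infty\lesssim L^{d/(\beta+d)}$. By (\ref{eq:standing}), $\|p\|_\infty\lesssim1$, and therefore
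\begin{equation}\label{eq:risk}
\mathbb E\big(\wh f_W(0)-f(0)\big)^2\lesssim n^{-1}\|W\|_2^2+\big(\ip Wf-f(0)\big)^2+\eps^2\ip Wg^2 .
\end{equation}
The Taylor polynomial of $f\in\mathcal P(\beta_0,L_0)$ at $0$ is bounded on $B_1$, so its coefficients are bounded. If $\beta_1\le2$, the Taylor polynomials of $g$ are affine, and $g\ge0$ yields
\begin{equation}\label{eq:reflect}
g(x)\le g(x)+g(2z-x)\le2g(z)+CL_1\|x-z\|^{\beta_1}.
\end{equation}

For a smooth $u$, write $u\in\cC(a,h)$ if $\|\partial^\alpha u\|_\infty\le C_\alpha ah^{-|\alpha|}$ for all $\alpha$. Considering $\|x-y\|\le h$ and $\|x-y\|>h$ separately shows that
\begin{equation}\label{eq:scale}
u\in\cC(a,h)\quad\Longrightarrow\quad[u]_\beta\lesssim ah^{-\beta}.
\end{equation}
The product of functions in $\cC(a,h)$ and $\cC(1,h')$ lies in $\cC(a,h\wedge h')$. We fix a radial $C^\infty$ function $\phi$ with values in $[0,1]$ that equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. We put $\bar\phi=\phi/\int\phi$.

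For integer $\beta$, the class in \cite{lg} requires the derivatives of order $\beta$ to have oscillation at most $L$. Such a density is bounded, by the argument above with a kernel of order $\beta$. It differs from its Taylor polynomial of degree $\beta$ at $x$ by at most $CL\|y-x\|^\beta$. Letting $y\to\infty$ bounds its derivatives of order $\beta$ by $CL$. It therefore lies in $\mathcal P(\beta,CL)$, and our upper bounds apply. Our lower bounds use only smooth functions and (\ref{eq:scale}), which holds under either convention.

\subsection{Proofs of Lemma \ref{lem:orbit} and Theorem \ref{thm:upper}}\label{sec:pfupper}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
The case $\beta_0\le1$ is immediate. Otherwise, consider the space of polynomials of degree at most $\floor{\beta_0}$ that vanish at $0$. Let $U$ be the linear operator on this space that maps $P$ to the Taylor polynomial of $P\circ\Phi$ at $0$.

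The number $1$ is not an eigenvalue of $U$. Indeed, suppose that $UP=P\ne0$, and let $P_*$ be the lowest nonzero homogeneous part of $P$. Then $P_*(Gx)=P_*(x)$, where $G$ is the derivative of $\Phi$ at $0$. Since $\|G\|\le\lambda<1$, iteration gives $P_*(x)=P_*(0)=0$, a contradiction.

Define the coefficients by $\sum_la_ly^l=\det(yI-U)/\det(I-U)$. Then $\sum_la_l=1$, and $\sum_la_lU^l=0$ by the Cayley--Hamilton theorem. Let $f(0)+P$ be the Taylor polynomial of $f$ at $0$. The coefficients of $P$ are bounded, and $U^lP$ is the Taylor polynomial of $P\circ\Phi^l$. Hence
$$f(\Phi^l(z))=f(0)+(U^lP)(z)+O(\|z\|^{\beta_0}).$$
Multiplying by $a_l$ and summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First take $t=r_d(n)\vee\kappa$ and $W=K_{h_0}$. The first two terms of (\ref{eq:risk}) are $O(t^2)$. Moreover,
$$\eps|\ip Wg|\lesssim\eps L_1^{\frac d{\beta_1+d}}\wedge\eps h_0^{-d}\le t,$$
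because $t\ge\eps^{\beta_0/(\beta_0+d)}$ implies $\eps h_0^{-d}\le t$. The risk is thus $O(r_d(n)^2\vee\kappa^2)$. This proves the theorem when $\rho>c_0\kappa$, for any fixed $c_0>0$.

Now let $\rho\le c_0\kappa$ and $t=2\rho$, so that $nt^2V(t)\ge1$. We have $h_0\le(2c_0)^{1/\beta_0}$ and $h_1\le(2c_0)^{1/\beta_1}A$. In case (a), choose $c_0$ so small that $3(h_0\vee h_1)\le R_0$. It suffices to find a weight with risk $O(t^2)$.

\emph{The case $h_1>h_0$.} Since $V(t)>0$, there is a point $z\in Z_t\cap B_{3h_1}$. In case (a), continuity gives $g(0)=\lim_lg(\Phi^l(z))\le m(z)$. In case (b), we apply (\ref{eq:reflect}) with $x=0$. Either way, $\eps g(0)\lesssim t$. Take $W=K_{h_0}$. By (\ref{eq:bias}), we have $|\ip Wf-f(0)|\lesssim t$ and $\eps|\ip Wg|\lesssim t+\eps L_1h_0^{\beta_1}\lesssim t$. Also $\|W\|_2^2\lesssim h_0^{-d}\lesssim1/V(t)\le nt^2$.

\emph{The case $h_1\le h_0$.} Take the weight (\ref{eq:W}). Every point of the set in (\ref{eq:V}) is within $2h_1$ of a point of $Z_t\cap B_{3h_0}$, and hence within $3h_1$ of some $z_i$. It follows that
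$$Mh_1^d\gtrsim V(t)\ge(nt^2)^{-1}.$$
For each $l\le\nu$, the points $\Phi^l(z_i)$ are $ch_1$-separated, so the kernels centered at them have bounded overlap. Hence $\|W\|_2^2\lesssim(Mh_1^d)^{-1}\lesssim nt^2$. All the centers lie in $Z_t$, so (\ref{eq:bias}) and Lemma \ref{lem:orbit} give
$$\eps|\ip Wg|\lesssim t+\eps L_1h_1^{\beta_1}=2t,\qquad|\ip Wf-f(0)|\lesssim h_1^{\beta_0}+h_0^{\beta_0}\le2t .$$
In both cases, (\ref{eq:risk}) completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower}, Theorem \ref{thm:main} and the Corollaries}

Call a pair $(u,v)$ of smooth functions supported in $B_{2A}$ \emph{admissible for $m$} if
$$\|u\|_\infty+[u]_{\beta_0}\lesssim1,\qquad v\ge0,\qquad[v]_{\beta_1}\lesssim\eps L_1,\qquad\int v\lesssim\eps,\qquad v\le\eps m\text{ on }B_1 .$$
All our lower bounds use the following form of Le Cam's method.

\begin{lemma}\label{lem:test}
For $0\le i\le M$, let $(u_i,v_i)$ be admissible for a profile $m_i$. Suppose that $u_0(0)=t$, and that for $i\ge1$,
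$$u_i(0)=0,\qquad\zeta_i:=(u_0+v_0)-(u_i+v_i)\ge0 .$$
For $\delta>0$, put
$$I_\delta=\frac1{M^2}\sum_{i,i'=1}^M\exp\Big\{\delta n\Big(\int\zeta_i\zeta_{i'}+\int\zeta_i\int\zeta_{i'}\Big)\Big\}.$$
Then the minimax risk over $\bigcup_i\cM(m_i)$ is at least $c_\delta t^2/I_\delta$. The constant $c_\delta>0$ depends only on $\delta$, the model constants and the constants in the definition of admissibility.
\end{lemma}

\begin{proof}
Fix a normal density $f_*$ with $[f_*]_{\beta_0}\le L_0/2$. Fix a smooth density $w$ with $[w]_{\beta_1}\le1/(2A)$ whose support is compact and disjoint from $B_{2A}$. Both exist by dilation and translation. Set
$$f_i=f_*+\frac c{1-\eps}\Big(u_i-w\int u_i\Big),\qquad g_i=\Big(1-\frac c\eps\int v_i\Big)w+\frac c\eps v_i .$$
For all sufficiently small constants $c$, admissibility gives $(f_i,g_i)\in\cM(m_i)$ and $f_i\ge f_*/2$. The values $f_i(0)$, $i\ge1$, coincide and are at distance at least $ct$ from $f_0(0)$.

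The mixtures satisfy $p_0-p_i=c(\zeta_i-w\int\zeta_i)$. The functions $\zeta_i$ and $w$ have disjoint supports, and on both supports $p_0\ge f_*/4\gtrsim1$. Let $\mathsf p=p_0^{\otimes n}$ and $\mathsf q=M^{-1}\sum_{i\ge1}p_i^{\otimes n}$. If $c$ is small in terms of $\delta$, then
$$\int\frac{\mathsf q^2}{\mathsf p}=\frac1{M^2}\sum_{i,i'}\Big(1+\int\frac{(p_i-p_0)(p_{i'}-p_0)}{p_0}\Big)^n\le I_\delta .$$
The maximum risk of any estimator is at least
$$\frac12\int\Big[(\wh f(0)-f_0(0))^2\mathsf p+(\wh f(0)-f_1(0))^2\mathsf q\Big]\ge\frac{c^2t^2}2\int\frac{\mathsf{p}\mathsf{q}}{\mathsf p+\mathsf q}\ge\frac{c^2t^2}{2(1+I_\delta)} .$$
The first inequality is pointwise minimization, and the second is Jensen's inequality under $\mathsf q$. Since $I_\delta\ge1$, the lemma follows.
\end{proof}

Note that $(\int\zeta_1)^2\lesssim\int\zeta_1^2$. For $M=1$, the lemma therefore gives a lower bound of order $t^2$ whenever $n\int\zeta_1^2\lesssim1$.

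\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply Lemma \ref{lem:test} with $M=1$, $(u_0,v_0)=(u,0)$ and $(u_1,v_1)=(0,v)$. The choice $t=r_d(n)$, $u=t\phi(\cdot/h_0)$, $v=0$ gives $\cR(m)\gtrsim r_d(n)^2$.

Next take $t=(\rho\wedge\kappa)/2$. Then $nt^2V(t)<1$, and $t\le\kappa$ gives
\begin{equation}\label{eq:mass}
h_0\le1,\qquad h_1\le L_1^{-\frac1{\beta_1+d}}\le A,\qquad th_0^d\le\eps,\qquad th_1^d\le\eps .
\end{equation}
Let $\chi$ be the convolution of the indicator of $\{\dist(\cdot,Z_t)\le h_1/2\}$ with $(2/h_1)^d\bar\phi(2\,\cdot/h_1)$. Then $\chi\in\cC(1,h_1)$ and $0\le\chi\le1$. It equals $1$ on $Z_t$ and vanishes where $\dist(\cdot,Z_t)>h_1$. Define
$$
\begin{array}{lll}
u=t\phi(\cdot/h_0),&v=u(1-\chi),&\text{if }h_1\le h_0;\\[2pt]
u=t\phi(2\,\cdot/h_1),&v=u,&\text{if }h_1>h_0\text{ and }\dist(0,Z_t)>h_1/2;\\[2pt]
u=t\phi(2\,\cdot/h_0),&v=0,&\text{if }h_1>h_0\text{ and }\dist(0,Z_t)\le h_1/2.
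\end{array}
$$
In each case $u\in\cC(t,h_0)$ and $v\in\cC(t,h_1)$. The function $v$ vanishes on $Z_t$, and $v\le t<\eps m$ on $B_1\setminus Z_t$. By (\ref{eq:scale}) and (\ref{eq:mass}), both pairs are admissible. Finally, $0\le u-v\le t$, and $u-v$ vanishes outside the set in (\ref{eq:V}). Thus $n\int(u-v)^2\le nt^2V(t)<1$, and $\cR(m)\gtrsim t^2$.
\end{proof}

Theorem \ref{thm:main} follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

\begin{proof}[Proofs of Corollaries \ref{cor:point} and \ref{cor:dim}]
Since $\kappa\le1$, only $\rho\wedge1$ matters. In both corollaries, with $k=0$ in the first, $V(t)=0$ for $t<\eps\mu$, and
$$V(t)\asymp h_0^k(h_0\wedge h_1)^{d-k}\qquad\text{for }\eps\mu\le t\le1 .$$
Therefore
$$\rho\wedge1\asymp\Big[\eps\mu\vee r_d(n)\vee\big((\eps L_1)^{(d-k)/\beta_1}/n\big)^{\frac1{2+\gamma_k}}\Big]\wedge1 .$$
Substitution into (\ref{eq:psi}) proves Corollary \ref{cor:point}.

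For fixed $L_1$, we have $\kappa\asymp\eps$, so $\psi\asymp r_d(n)\vee\eps(1\wedge\mu)\vee(r_k(n)\wedge\eps)$. The number $r_k(n)$ is a weighted geometric mean of $\eps$ and $n^{-1/(2+k/\beta_0)}$, and the latter is at most $r_d(n)$. Hence $r_k(n)\le\eps\vee r_d(n)$, and the minimum with $\eps$ can be dropped.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}\label{sec:pfadapt}

In this subsection and the next, $L_1$ is a constant, and we simplify the definition of $h_1$ to $h_1=(t/\eps)^{1/\beta_1}$. The two bandwidths coincide at the scale $H$ and accuracy $T$ given by
$$H=\eps^{\frac1{\beta_0-\beta_1}},\qquad T=H^{\beta_0}=\eps H^{\beta_1}.$$
Write $\tau=t/T$ and $\omega=h_0^{k_*}(h_0\wedge h_1)^{d-k_*}$. Then $N=nT^2H^d$, and
\begin{equation}\label{eq:identities}
nt^2\omega=N\big(\tau^{2+\gamma_d}\wedge\tau^{2+\gamma_{k_*}}\big),\qquad r_d(n)=TN^{-\frac1{2+\gamma_d}},\qquad r_{k_*}(n/\Lambda)=T(\Lambda/N)^{\frac1{2+\gamma_{k_*}}}.
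\end{equation}
Here $\gamma_k$ decreases in $k$. If $N>1$, then $\Lambda\le N$. If $N\le1$, then $\Lambda=1$ and $r_{k_*}(n)\le r_d(n)$.

When $\tau\le1$, we use a third bandwidth $\ell=H\tau^{1/s}$. It satisfies
$$h_1=H\tau^{1/\beta_1}\le\ell\le h_0=H\tau^{1/\beta_0}\le H\le1,\qquad\omega=h_0^{\,j}\,\ell^{\,k-j}\,h_1^{d-k}.$$

\begin{lemma}\label{lem:sep}
Let $0\le k\le d$, and let $t\in(0,1]$ satisfy $t\ge\eps(1\wedge\mu)$. There is a finite family $\cW$ such that
$$\log\#\cW\lesssim1+\log_+(1/\tau),\qquad\|W\|_1\lesssim1\quad\text{and}\quad\|W\|_\infty\lesssim1/\omega\quad\text{for }W\in\cW,$$
and such that any $(f,g),(\wt f,\wt g)\in\cM_k$, with mixtures $p,\wt p$, satisfy
\begin{equation}\label{eq:sep}
|f(0)-\wt f(0)|\lesssim t+\max_{W\in\cW}|\ip W{p-\wt p}| .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=(1-\eps)(f-\wt f)$ and $q=p-\wt p=u+\eps g-\eps\wt g$. Let $S,\wt S$ be subspaces belonging to the two pairs, and choose a $j$-dimensional subspace $J\subset S\cap\wt S$. Since $g$ and $\wt g$ are bounded, $\eps g\lesssim t$ on $S\cap B_1$ and $\eps\wt g\lesssim t$ on $\wt S\cap B_1$.

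If $\tau\ge1$, then $h_1\ge h_0$, and $\cW=\{K_{h_0}\}$ works by (\ref{eq:bias}). The same family works if $h_0>1/2$, because then $t\gtrsim1$. So assume $\tau<1$ and $h_0\le1/2$. Let $D$ be the diagonal matrix whose entries are $h_0$ ($j$ times), $\ell$ ($k-j$ times) and $h_1$ ($d-k$ times). Thus $\det D=\omega$. Below, $O$ ranges over the orthogonal matrices.

\medskip\noindent\emph{Case 1: $\beta_1\ge2$.} Here $\ell=h_1$. Define $W_O(x)=\omega^{-1}K(D^{-1}O^\top x)$. Since $\|W_O-W_{O'}\|_1\lesssim(h_0/h_1)\|O-O'\|$, these functions contain a $\tau$-net $\cW$ in $L^1$ of the required size.

Choose $O$ whose first $j$ columns span $J$. In the integral $\ip{W_O}g=\int K(y)g(ODy)\,dy$, integrate first over the last $d-j$ coordinates. Up to an error of order $h_1^{\beta_1}$, this leaves values of $g$ on $J\cap B_1$. Hence $\eps|\ip{W_O}g|\lesssim t$, and the same holds for $\wt g$. Taylor expansion of $u$ then gives
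$$|\ip{W_O}q-u(0)|\lesssim t .$$
Let $W\in\cW$ be within $\tau$ of $W_O$. The difference $W-W_O$ is supported in $B_H$ and annihilates polynomials of degree at most $\floor{\beta_0}$. On $B_H$, the function $q$ is within $C(H^{\beta_0}+\eps H^{\beta_1})\lesssim T$ of such a polynomial. Thus $|\ip{W-W_O}q|\lesssim\tau T=t$, and (\ref{eq:sep}) follows.

\medskip\noindent\emph{Case 2: $\beta_1<2$.} Let $P$ be the Taylor polynomial of $u$ at $0$. By (\ref{eq:reflect}) with $z=0$,
\begin{equation}\label{eq:qP}
|q-P|\lesssim T\quad\text{on }B_{2H}.
\end{equation}
By scaling and the equivalence of norms on polynomials of bounded degree, there is a constant $\eta\in(0,1)$ with the following property. If $F$ is a linear subspace and $z$ maximizes $|P|$ on $F\cap B_h$, then
\begin{equation}\label{eq:markov}
|P-P(z)|\le|P(z)|/2\quad\text{on }F\cap B(z,\eta h).
\end{equation}
Let $Y$ have density $\bar\phi$. For $z\in B_H$, let $W_{z,O}$ be the density of $z+\eta ODY$. It is supported in $B(z,\eta h_0)$ and bounded by $C/\omega$. Put
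$$\Delta=\sup_{z,O}|\ip{W_{z,O}}q| .$$

\emph{Step 1: a bound at scale $H$.} Apply (\ref{eq:markov}) with $F=\mathbb R^d$ and $h=H$. At the maximizer $z$, we get $|\ip{W_{z,O}}P|\ge\frac12\sup_{B_H}|P|$. By (\ref{eq:qP}), it follows that $\sup_{B_H}|P|\lesssim\Delta+T$. The equivalence of norms now gives
\begin{equation}\label{eq:pilot}
\sup_{B_{2H}}|q|+H^2\sup_{B_{2H}}\|\nabla^2P\|\lesssim\Delta+T .
\end{equation}

\emph{Step 2: the bound $|u(0)|\lesssim\Delta+t$.} Let $z$ maximize $|P|$ on $J\cap B_{h_0}$. Exchanging the two pairs changes the signs of $P$ and $q$, so we may assume that $P(z)\ge0$. By (\ref{eq:markov}),
$$P\ge|u(0)|/2\quad\text{on }J\cap B(z,\eta h_0).$$
Choose $O$ whose first $j$ columns span $J$ and whose first $k$ columns span $\wt S$. The support of $W_{z,O}$ lies in $B_{2h_0}$ and within distance $h_1$ of $\wt S\cap B_1$. On this support, $\eps\wt g\lesssim t$ by (\ref{eq:reflect}), and $|u-P|\lesssim t$. Since $g\ge0$, we obtain
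$$\Delta\ge\ip{W_{z,O}}q\ge\ip{W_{z,O}}P-Ct .$$
Write $z+\eta ODY=Y_1+Y_2$ with $Y_1\in J$ and $Y_2\perp J$. Then $Y_1\in B(z,\eta h_0)$ and $\|Y_2\|\le\ell$. Given $Y_1$, the law of $Y_2$ is symmetric, because $\bar\phi$ is radial. The linear term in $Y_2$ therefore has mean zero, and
$$\ip{W_{z,O}}P=\mathbb EP(Y_1+Y_2)\ge\frac{|u(0)|}2-\ell^2\sup_{B_{2H}}\|\nabla^2P\| .$$
If $\beta_0\le2$, then $P$ is affine and the last term vanishes. If $\beta_0>2$, then $s=2$ and $\ell^2=\tau H^2$. By (\ref{eq:pilot}), the last term is then at most $C\tau(\Delta+T)\le C(\Delta+t)$. This proves that $|u(0)|\lesssim\Delta+t$.

\emph{Step 3: discretization.} We have
$$\|W_{z,O}-W_{z',O'}\|_1\lesssim\big(\|z-z'\|+h_0\|O-O'\|\big)/h_1 ,$$
and $H/h_1=\tau^{-1/\beta_1}$. For any constant $c>0$, these functions therefore contain a $c\tau$-net $\cW$ in $L^1$ of the required size. By (\ref{eq:pilot}),
$$\Delta\le\max_{W\in\cW}|\ip Wq|+Cc\tau(\Delta+T).$$
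Choosing $c$ with $Cc\le1/2$ gives $\Delta\le2\max_{\cW}|\ip Wq|+t$. Together with Step 2, this proves (\ref{eq:sep}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
The number $k_*$ is nondecreasing in $k$. If $N\le1$, all the $t_k$ are equal and are at least $T$. If $N>1$, the number $r_{k_*}(n/\Lambda)$ is nonincreasing in $k$ and lies in $[TN^{-1/2},T]$. In both cases,
$$1\ge t_0\ge\dots\ge t_d,\qquad t_0^2\le e^\Lambda t_k^2,\qquad\log\#\cW_k\lesssim\Lambda .$$
Moreover, (\ref{eq:identities}) shows that $nt^2\omega\ge\Lambda$ at $t=t_k$.

The approximate minimizer of (\ref{eq:md}) can be chosen measurably. It suffices to search a countable subset of $\cM_k$ whose vectors $(\ip Wp)_{W\in\cW_k}$ are dense in the set of all such vectors.

Let $(f,g)\in\cM_k$ and $\xi=\max_{\cW_k}|\mathbb P_nW-\ip Wp|$. The fitted mixture $\wh p_k$ satisfies $\max_{\cW_k}|\ip W{\wh p_k-p}|\le2\xi+t_k$. By Lemma \ref{lem:sep},
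$$|\wh f_k(0)-f(0)|\lesssim\xi+t_k .$$
Both $\|W\|_\infty$ and the variance of $W(X_1)$ are $O(1/\omega)$. For $y\ge1$, Bernstein's inequality gives
$$\mathbb P(\xi>yt_k)\le2\,\#\cW_k\exp(-cy\,nt_k^2\omega)\le\exp(C\Lambda-cy\Lambda).$$
Hence, for a large constant $C_1$,
\begin{equation}\label{eq:tail}
\mathbb P\big(|\wh f_k(0)-f(0)|>C_1yt_k\big)\le e^{-2y\Lambda},\qquad y\ge1 .
\end{equation}
Since the classes are nested, (\ref{eq:tail}) also holds with any $k'\le k$ in place of $k$.

Let $\Omega$ be the event that $|\wh f_{k'}(0)-f(0)|\le C_1t_{k'}$ for all $k'\le k$. Then $\mathbb P(\Omega^c)\le(d+1)e^{-2\Lambda}$. On $\Omega$, we have $\wh k\ge k$, so the error of $\wh f_{\wh k}(0)$ is at most $3C_1t_k$. On every outcome, the error is at most $2C_1t_0+|\wh f_0(0)-f(0)|$, whose fourth moment is $O(t_0^4)$ by (\ref{eq:tail}). By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(t_0^2e^{-\Lambda})=O(t_k^2)$ to the risk.
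\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}}

If $k_*>0$, the upper bound follows from Theorem \ref{thm:adapt}. If $k_*=0$, it follows from $\cM_k\subset\cM_0$ and Corollary \ref{cor:dim} with $S=\{0\}$. For the rest of the proof, set $\Lambda=1$ when $k_*=0$.

Corollary \ref{cor:dim}, applied to one fixed subspace, gives the first two terms of the lower bound. They dominate when $N\le1$. So let $N>1$ and $t=r_{k_*}(n/\Lambda)$. By (\ref{eq:identities}), $\tau\le1$ and $nt^2\omega=\Lambda$. We use Lemma \ref{lem:test} to show that $\cR_k\gtrsim t^2$.

\medskip\noindent\emph{The subspaces.} Let $\sigma=h_0$ if $j\ge1$, and $\sigma=\ell$ if $j=0$. Put $M=\lceil(\sigma/h_1)^{1/2}\rceil$. Let $e_1,\dots,e_d$ be the standard basis. For $1\le i\le M$, let $O_i$ be the rotation by the angle $\alpha_i=i/(2M)$ in the plane of $e_1$ and $e_{k+1}$. Define
$$S_0=\operatorname{span}(e_1,\dots,e_j,e_{k+1},\dots,e_{2k-j}),\qquad S_i=O_i\operatorname{span}(e_1,\dots,e_k).$$
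All these subspaces have dimension $k$. Let $\Pi_i$ be the orthogonal projection onto $S_i^\perp$. We use a bump $b$ and a ridge $b_*$ along $S_0$,
$$b(x)=t\phi(x/h_0),\qquad b_*(x)=b(x)\phi(\Pi_0x/\ell).$$

\medskip\noindent\emph{The null hypothesis.} We decompose $b_*=u_0+v_0$ so that $u_0(0)=t$ and $(u_0,v_0)$ is admissible for $m_{S_0}$. If $\beta_0\le2$, then $\ell=h_0$, and we take $(u_0,v_0)=(b_*,0)$. If $\beta_0>2$, put
$$Q(x)=4t\ell^{-2}\|\Pi_0x\|^2\phi\Big(\frac x{2H}\Big),\qquad u_0=b-Q,\qquad v_0=Q-(b-b_*).$$
In this case $s\ge2$, so $tH^2/\ell^2=T\tau^{1-2/s}\le T$ and $Q\in\cC(T,H)$. By (\ref{eq:scale}), $[Q]_{\beta_0}\lesssim1$ and $[Q]_{\beta_1}\lesssim\eps$. Also $[b]_{\beta_0}\lesssim1$ and $[b-b_*]_{\beta_1}\lesssim t\ell^{-\beta_1}\le\eps$.

Wherever $b\ne b_*$, we have $\|x\|\le H$ and $\|\Pi_0x\|\ge\ell/2$, and hence $Q\ge t\ge b-b_*$. Thus $v_0\ge0$. Finally, $v_0$ vanishes on $S_0$, is supported in $B_2$, and has $\int v_0\lesssim T\le\eps$. The pair is admissible.

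\medskip\noindent\emph{The alternatives.} For $1\le i\le M$, put
$$\zeta_i(x)=b_*(x)\phi(\Pi_ix/h_1),\qquad u_i=0,\qquad v_i=b_*-\zeta_i .$$
Then $v_i\in\cC(t,h_1)$, $0\le v_i\le t\le\eps$, and $v_i$ vanishes on $S_i$ and outside $B_1$. So $(u_i,v_i)$ is admissible for $m_{S_i}$, and $\zeta_i$ is the function of the same name in Lemma \ref{lem:test}.

\medskip\noindent\emph{The overlaps.} We claim that $\zeta_i$ vanishes outside $O_iE$, where
$$E=[-3h_0,3h_0]^j\times[-3\ell,3\ell]^{k-j}\times[-3h_1,3h_1]^{d-k}.$$
Suppose that $\zeta_i(x)\ne0$, and write $x=O_iy$. Then $\|y\|\le h_0$, and $|y_a|\le h_1$ for $a>k$. For $j<a\le k$, we have $e_a\perp S_0$ and hence $|x_a|\le\ell$. For these indices $y_a=x_a$, except when $j=0$ and $a=1$. In that case $|y_1|\le(\ell+h_1)/\cos\alpha_i\le3\ell$. This proves the claim.

It follows that $\int\zeta_i^2\lesssim t^2\omega$ and $\int\zeta_i\lesssim t\omega$. For $i\ne i'$, the projections of $O_iE$ and $O_{i'}E$ onto the plane of rotation lie in two strips of width $6h_1$. The strips meet at an angle between $1/(2M)$ and $1/2$, so their intersection has area $O(Mh_1^2)$. The other $d-2$ coordinates contribute a factor $O(\omega/(\sigma h_1))$. Hence
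$$\int\zeta_i\zeta_{i'}\lesssim t^2\omega\,\frac{Mh_1}\sigma\lesssim\frac{t^2\omega}M .$$
Since $k<d$, we also have $\omega\le h_1\le h_1/\sigma\lesssim1/M$, so $\int\zeta_i\int\zeta_{i'}\lesssim t^2\omega/M$. Altogether,
$$I_\delta\le M^{-1}e^{C\delta\Lambda}+e^{C\delta\Lambda/M}.$$
If $k_*=0$, then $\Lambda=1$ and $I_\delta\lesssim1$. If $k_*>0$, then $j\ge1$ or $s>\beta_1$. In either case $\sigma/h_1$ is a fixed positive power of $1/\tau$, and hence of $N/\Lambda=e^{\Lambda-1}/\Lambda$. Thus $M\gtrsim e^{c\Lambda}$, and $I_\delta\lesssim1$ for a small constant $\delta$. Lemma \ref{lem:test} gives $\cR_k\gtrsim t^2$. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

The proof of Theorem \ref{thm:lower} applies with the bumps centered at any $x\in B_1$, since their supports remain in $B_{2A}$. Thus $\cR_x(m)\gtrsim\psi_x^2$.

For the upper bound, let $\bar\rho=\sup_{x\in B_1}\rho_x$, so that $\sup_x\psi_x=r_d(n)\vee(\bar\rho\wedge\kappa)$. As in Section \ref{sec:pfupper}, an ordinary kernel estimator suffices unless $\bar\rho\le c_0\kappa$. In that case take $t=2\bar\rho$. Then $nt^2V_x(t)\ge1$ for all $x\in B_1$, and $h=h_0\vee h_1$ can be made as small as needed through the choice of $c_0$.

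Fix points $y_1,\dots,y_\nu\in B_1$ at which interpolation by polynomials of degree at most $\floor{\beta_0\vee\beta_1}$ is uniquely solvable. By continuity of matrix inversion, there is $\eta\in(0,1)$ with the following property. For any probability measures $\pi_l$ on $B(y_l,\eta)$ and any $y\in B_1$, there are coefficients $|a_l|\le C$ such that
$$\sum_la_l\int P\,d\pi_l=P(y)\qquad\text{for all these polynomials }P .$$
Let $R=3h/\eta$, and choose $c_0$ so that $R\le1$. Given $x\in B_1$, put $x_l=(1-R)x+Ry_l\in B_1$. After rescaling, with $y=x$, any probability measures $\pi_l$ on $B(x_l,3h)$ admit bounded coefficients such that
\begin{equation}\label{eq:reproduce}
\Big|\sum_la_l\int u\,d\pi_l-u(x)\Big|\lesssim[u]_\beta h^\beta,\qquad\beta\in\{\beta_0,\beta_1\}.
\end{equation}

If $h_1\le h_0$, let $\pi_l$ be uniform on a maximal $h_1$-separated subset of $Z_t\cap B(x_l,3h_0)$, and take
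$$W=\sum_la_l\int K_{h_1}(\cdot-z)\,d\pi_l(z).$$
The covering argument of Section \ref{sec:pfupper}, applied at each $x_l$, gives $\|W\|_2^2\lesssim nt^2$. By (\ref{eq:bias}) and (\ref{eq:reproduce}), both $\eps|\ip Wg|$ and $|\ip Wf-f(x)|$ are $O(t)$.

If $h_1>h_0$, let $\pi_l$ be a point mass in $Z_t\cap B(x_l,3h_1)$. This set is nonempty because $V_{x_l}(t)>0$. Applying (\ref{eq:reproduce}) to $g$ gives $\eps g(x)\lesssim t$. The weight $W=K_{h_0}(\cdot-x)$ then has bias $O(t)$, and $\|W\|_2^2\lesssim1/V_x(t)\le nt^2$.

In both cases, (\ref{eq:risk}) at the point $x$ gives $\cR_x(m)\lesssim t^2$. \qed

\end{document}
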